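# Optimal On-the-Fly Schedules for Bisimulation Metrics in Relative Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many pairwise updates are needed to compute the bisimulation metric of a Markov Decision Process with $n$ states and horizon $H=1/(1-\gamma)$. Comanici, Panangaden and Precup proved that every fair on-the-fly schedule converges in the limit. We strengthen their theorem to a rate in *relative* error that is independent of the rewards and transition probabilities and needs no exact update: $O(H(n+\log(1/\epsilon)))$ sweeps bring every distance, however small, within a factor $1-\epsilon$ of its value.**

**Our main result is an adaptive schedule that achieves the same guarantee with $O(n^2H\log(nH/\epsilon))$ updates in total. When $H$ is polynomial in $n/\epsilon$, this is optimal up to a constant factor, even among schedules that know the answer. Every schedule fixed in advance needs $\Omega(n^3H)$ updates. Scheduling on the fly therefore saves a factor of nearly $n$ in the worst case.**

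## I. Introduction

Probabilistic bisimulation [1] identifies states that behave identically, and bisimulation metrics [2] measure how far two states are from doing so. For Markov Decision Processes (MDPs), Ferns et al. [3] defined such a metric $d^*$ as the fixed point of an operator $F$ and showed that it controls the loss caused by state aggregation. Evaluating $F$ at one pair of states takes one transportation problem per action. We call such an evaluation an *update*.

Comanici, Panangaden and Precup [4] showed that updates can be made in any order and mixed with heuristic estimates. Their main theorem gives convergence to $d^*$ whenever every pair receives infinitely many exact updates. It gives no rate, and their evidence that informed schedules help is experimental.

Later work has produced exact on-the-fly algorithms for Markov chains [5], Sinkhorn-type iterations with additive guarantees [6], and convergence theorems for chaotic iteration of approximated operators [7]. The metric is also computable exactly in polynomial time, both for Markov chains [8] and for MDPs [9]. Those two algorithms use general convex or fixed-point solvers, at a precision that grows with the encoding length of the whole instance.

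For additive error, no schedule is much better in the worst case than sweeping through all pairs (Section VII). However, an additive guarantee says nothing about small distances, and these decide which states should be merged. If two states are at least $\ell$ steps away from any reward, their distance is at most $H\gamma^\ell$. In a large grid world with one goal, most distances are of this kind. We therefore ask for a function $h$ with *relative error* $\epsilon$:

$$(1-\epsilon)\,d^*(s,s')\le h(s,s')\le d^*(s,s')\qquad\text{for all } s,s'. \tag{1}$$

Such a function vanishes exactly on bisimilar pairs. The usual contraction argument gives (1) after about $H\ln(H/(\epsilon d_{\min}))$ sweeps, where $d_{\min}$ is the least positive distance. With $L$-bit data, $d_{\min}$ can be $2^{-\Omega(nL)}$, and this bound is then at least of order $n^3HL$ updates. We know of no earlier bound for (1) on general MDPs that is nearly linear in the number of pairs.

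We make three contributions.

- Every fair schedule reaches (1) in $O(H(n+\log(1/\epsilon)))$ sweeps, whatever the numerical data, and the updates need not be exact (Theorem 1). This contains the theorem of [4].
- An adaptive schedule reaches (1) with $O(H\log(nH/\epsilon))$ updates per pair on average (Theorem 2). It has constant amortized overhead and uses no priority queue.
- These bounds are tight, apart from a $\log H$ term (Theorem 3).

The resulting worst-case numbers of updates, for $\gamma\ge1/2$, are as follows.

| Schedule | Sufficient | Necessary |
|---|---|---|
| Fixed in advance | $O(n^2H(n+\log\frac1\epsilon))$ | $\Omega(n^2H(n+\log\frac1\epsilon))$ |
| Adaptive | $O(n^2H\log\frac{nH}\epsilon)$ | $\Omega(n^2H\log\frac n\epsilon)$ |

Several ingredients have antecedents. Splitting sets of states during the computation was proposed in [4] and pursued in [10]. Checking only a spanning forest of the pairs believed to be equivalent is the idea of Hopcroft and Karp [11], and metric versions of such "up-to" reasoning appear in [12], [13]. Working on one window of magnitudes at a time is familiar from shortest paths [14] and from entrywise approximation of linear systems [15]. Our lower bound for fixed schedules adapts Eppstein's random-order argument for shortest path relaxation [16].

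The main difficulty is that bounding a skipped pair by the triangle inequality multiplies the error, which destroys the contraction. We avoid this by comparing the run with an auxiliary sequence of pseudometrics that is never computed.

Sections II and III set up MDPs and their metrics. Section IV collects facts about transport and finite pseudometrics. Section V treats arbitrary schedules, Section VI gives the adaptive one, and Section VII proves the lower bounds. Section VIII lists what remains open.

## II. Markov Decision Processes

### A. Problem definition

An MDP $\langle S,A,P,R,\gamma\rangle$ has $n\ge2$ states and finitely many actions. Taking action $a$ in state $s$ yields reward $R_{sa}\in[0,1]$ and a next state drawn from $P_{sa}$. The discount factor is $\gamma\in(0,1)$. Throughout, $0<\epsilon\le1/2$ and

$$H=\frac1{1-\gamma},\qquad \rho=\frac{1+\gamma}2=1-\frac1{2H}.$$

A *pair* is an unordered pair of distinct states. A *cost function* is a symmetric map $S\times S\to\mathbb R_{\ge0}$ that vanishes on the diagonal. Inequalities between functions are pointwise.

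### B. Asynchronous methods

Asynchronous dynamic programming approaches a fixed point by updating a few coordinates at a time [17]. We call a schedule *oblivious* if it is chosen, possibly at random, knowing only $n$, $\gamma$ and $\epsilon$. Examples are the all-pairs schedule, Gauss-Seidel in a prescribed order, and uniform sampling. An *adaptive* schedule, such as prioritized sweeping [18], may also use the values computed so far.

## III. Bisimulation Metrics for MDPs

Let $\Pi(P,Q)$ be the set of couplings of two distributions. For a cost function $h$, define

$$\mathcal T(h,P,Q)=\min_{\pi\in\Pi(P,Q)}\sum_{u,v}\pi_{uv}\,h(u,v),$$

$$F(h)(s,s')=\max_a\big(|R_{sa}-R_{s'a}|+\gamma\,\mathcal T(h,P_{sa},P_{s'a})\big).$$

By [3], $F$ has a unique fixed point $d^*$. It is a pseudometric, its kernel is bisimilarity, and $d^*\le H$. Our upper bounds on the number of updates use only two further properties of $F$.

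**Lemma 1.** *Let $g,h$ be cost functions.*

*(a) If $h\ge\lambda g-c$ with $0\le\lambda\le1$ and $c\ge0$, then $F(h)\ge\lambda F(g)-\gamma c$. In particular, $F$ is monotone.*

*(b) If $g$ is a pseudometric, so is $F(g)$.*

*Proof:* Integrating the hypothesis of (a) against any coupling gives $\mathcal T(h,P,Q)\ge\lambda\mathcal T(g,P,Q)-c$. The reward term is at least $\lambda$ times itself, so (a) follows.

If $g$ is a pseudometric, then $\mathcal T(g,\cdot,\cdot)$ is a pseudometric on distributions [19]. Sums and maxima of pseudometrics are pseudometrics, which gives (b). ■

## IV. Earth Mover's Distance and Finite Pseudometrics

Our cost functions may contain entries of very different magnitudes. This does not make the Earth Mover's Distance $\mathcal T$ harder to approximate in relative error. We use the fact that a minimum-cost flow problem with $m$ arcs and integer data bounded by $U$ can be solved deterministically in time $m^{1+o(1)}\log^{O(1)}U$ [20].

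**Lemma 2.** *Let $P,Q$ have at most $b$ nonzero entries each, all multiples of $1/Z$. Let $h$ be given by floating-point numbers of $p$ bits, exponent included. For $0<\xi<1$, a number between $(1-\xi)\mathcal T(h,P,Q)$ and $\mathcal T(h,P,Q)$ can be computed in time $b^{2+o(1)}\,\mathrm{poly}(p,\log(Z/\xi))$.*

*Proof:* By binary search and flow computations, find the least $\tau$ such that some coupling uses only entries of cost at most $\tau$. If $\tau=0$, the answer is $0$.

Otherwise, the entries of every vertex of $\Pi(P,Q)$ are multiples of $1/Z$, so $\tau/Z\le\mathcal T\le\tau$. Capping the costs at $Z\tau$ leaves the optimum unchanged, since a vertex that uses a capped entry still costs at least $\tau$. Round the capped costs down to multiples of a power of two lying in $(\xi\tau/(2Z),\,\xi\tau/Z]$. This loses at most $\xi\mathcal T$ and leaves an integer flow problem with $O(\log(2Z/\xi))$-bit data. ■

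We also need two elementary facts about pseudometrics. The first is folklore: the $\binom n2$ distances occupy only $O(n)$ orders of magnitude. We prove it using the farthest-point ordering of [21].

**Lemma 3.** *For every pseudometric $d$ on $S$ there are numbers $\sigma_1>\dots>\sigma_\kappa>0$, with $\kappa\le2(n-1)$, such that each positive value of $d$ lies in some interval $(\sigma_j/2,\sigma_j]$.*

*Proof:* Order the states as $p_1,\dots,p_n$ so that each $p_i$, $i\ge2$, is as far as possible from $\{p_1,\dots,p_{i-1}\}$. Call that distance $r_i$. Then $r_2\ge\dots\ge r_n$.

Let $v=d(s,s')>0$. Consider the prefix consisting of $p_1$ and all $p_i$ with $r_i\ge v/2$. Every state is at distance less than $v/2$ from this prefix. Applying this to $s$ and $s'$ gives two members $p_i,p_j$ of the prefix, with $i<j$, such that $0<d(p_i,p_j)<2v$. Hence $v/2\le r_j<2v$, that is, $v\in(r_j/2,2r_j]$. Take the positive numbers among $r_j$ and $2r_j$, $2\le j\le n$. ■

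For a pseudometric $g$ and a set $\Phi$ of pairs, let $g/\Phi$ be the shortest-path distance in the complete graph on $S$ in which pairs of $\Phi$ have length $0$ and every other pair $e$ has length $g(e)$.

**Lemma 4.** *The function $g/\Phi$ is a pseudometric that vanishes between states connected by $\Phi$. Moreover,*

$$g-\sum_{e\in\Phi}g(e)\le g/\Phi\le g.$$

*Proof:* Only the lower bound needs an argument. A simple shortest path uses each pair of $\Phi$ at most once. Restore the original lengths of these pairs and apply the triangle inequality for $g$. ■

## V. A relative convergence rate for the general framework

Fix an accuracy $\xi\in[0,1)$. A *run* with schedule $\alpha_1,\alpha_2,\dots$ (sets of pairs) is a sequence of cost functions such that $h_0=0$, $h_k\le d^*$, and

$$h_k(e)\ge\begin{cases}(1-\xi)F(h_{k-1})(e)&\text{if } e\in\alpha_k,\\ h_{k-1}(e)&\text{otherwise.}\end{cases}$$

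The number of updates is $\sum_k|\alpha_k|$.

In [4], pairs in $\alpha_k$ are updated exactly. Every other pair keeps its value or receives a heuristic value between $h_{k-1}$ and $d^*$. By monotonicity of $F$, these sequences are runs with $\xi=0$.

Set $k_0=0$, and let $k_{m+1}$ be the first step by which every pair has been updated after step $k_m$. We say that $m$ *sweeps* are complete at step $k_m$. A schedule is *fair* if every pair is updated infinitely often, or equivalently if every $k_m$ is finite.

The first lemma is the standard comparison with synchronous iteration [17], [4].

**Lemma 5.** *If $k\ge k_m$, then $h_k\ge(1-\xi)^mF^m(0)$.*

*Proof:* We use induction on $m$, the case $m=0$ being trivial. By the induction hypothesis and Lemma 1(a), every update after step $k_m$ leaves a value of at least $(1-\xi)^{m+1}F^{m+1}(0)$ at its pair. A value does not decrease between updates, and by step $k_{m+1}$ every pair has had such an update. ■

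Contraction alone charges about $H$ iterations for each order of magnitude between $H$ and $d_{\min}$. The next lemma charges only for the orders of magnitude that occur.

**Lemma 6.** *For every $m\ge0$, $\;F^m(0)\ge(1-9^{n-1}\rho^m)\,d^*$.*

*Proof:* We may assume $d^*\ne0$. Apply Lemma 3 to $d^*$ and define

$$\varphi(v)=\min_{1\le i\le\kappa}3^{i-1}(v+\sigma_i).$$

Let $v\in(\sigma_j/2,\sigma_j]$. The $j$th term is less than $3^jv$, and every later term exceeds $3^jv$. Therefore $\varphi(v)\le9^{n-1}v$, and the minimum is attained at an index $i\le j$, for which $\sigma_i\ge v$.

It now suffices to prove

$$F^m(0)\ge d^*-\rho^m\varphi(d^*). \tag{2}$$

For $m=0$ this holds because $\varphi(v)\ge v$. Assume (2), and fix a pair $e$ with $v=d^*(e)>0$; pairs at distance zero need no argument. Let $i$ attain the minimum in $\varphi(v)$, and put $a=\rho^m3^{i-1}$. By (2), the inequality $F^m(0)\ge(1-a)d^*-a\sigma_i$ holds everywhere. It follows that

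$$F^{m+1}(0)(e)\ge(1-a)v-\gamma a\sigma_i.$$

For $a\le1$ this is Lemma 1(a), and for $a>1$ the right side is negative. Since $\sigma_i\ge v$, we have $v+\gamma\sigma_i\le\rho(v+\sigma_i)$. The error at $e$ is thus at most $\rho a(v+\sigma_i)=\rho^{m+1}\varphi(v)$. ■

**Theorem 1.** *In every run, for all $m$ and all $k\ge k_m$,*

$$\big(1-m\xi-9^{n-1}e^{-m/(2H)}\big)\,d^*\le h_k\le d^*.$$

*In particular, (1) holds after $m=\lceil2H((n-1)\ln9+\ln(2/\epsilon))\rceil$ sweeps, provided $\xi\le\epsilon/(2m)$.*

*Proof:* Combine Lemmas 5 and 6 with $(1-\xi)^m\ge1-m\xi$ and $\rho\le e^{-1/(2H)}$. ■

Taking $\xi=0$ and $m\to\infty$ recovers Theorem 2 of [4].

## VI. A new strategy to compute bisimulation metrics

Giving priority to large changes does not improve on Theorem 1. Consider three absorbing states with rewards $0$, $\eta$ and $1$. A rule that always makes the largest available change ignores the first two states for at least $\ln(1/\eta)/\ln(1/\gamma)$ updates, which is unbounded as $\eta\to0$. The queue rule of [4], as stated there, never leaves the first pair it selects in this example, because that pair keeps re-entering the queue.

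Our strategy maintains an error level $E$ and a partition of $S$ into *blocks*. Pairs in different blocks are called *separated*. Their distances are large compared with $E$, and they are never updated again. Pairs whose values are small compared with $E$ are checked only along a forest.

The parameters are

$$\theta=\frac1{16nH},\qquad B=\frac{2n}\epsilon,\qquad T=\Big\lceil2H\ln\frac{96n^3H}\epsilon\Big\rceil+1,\qquad K=n(T+1),$$

and any accuracy $0\le\xi\le\epsilon/(2K)$.

To update a pair $e$, compute a number $y$ between $(1-\xi)F(h)(e)$ and $F(h)(e)$, and replace $h(e)$ by $\max(h(e),y)$. The new $h(e)$ is the *value* of the update. Thus $h$ never decreases and never exceeds $d^*$. Heuristic steps with these two properties may be inserted anywhere without affecting the proofs.

We call the following schedule the **"spanning forest update"**.

1) Set $h=0$ and $E=H$, and let $S$ be the only block.

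2) While $E>0$, perform a *round*:

   a) Declare all states unvisited. In each block, visit an arbitrary root and put it on a stack. While the stack is nonempty, pop a state $s$ and update $(s,s')$ for each unvisited $s'$ of the block. If the value is at most $\theta E$, call the pair a *link*, visit $s'$ and push it. If the stack empties while the block still has unvisited states, continue from a new root.

   b) Form the graph on $S$ whose edges are the pairs updated in this round with value at most $BE$. Its connected components are the new blocks.

   c) Call the round *quiet* if all its updates produced links. If it is not quiet, replace $E$ by $\rho E$. If it is quiet, replace $E$ by $8nHM$, where $M$ is the largest value of a link ($M=0$ if there is none).

3) Return $h$.

Number the rounds from $0$, and let $E_t$ be the level at the start of round $t$. Four facts follow directly from the description.

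- The links of a round form a forest, and each of its trees lies within one new block.
- A pair whose states lie in the same old block but in different trees is updated. Indeed, when the state in the earlier tree is popped, the other is still unvisited.
- In a quiet round, each block is spanned by a star around its first root, and no block splits.
- We always have $E_{t+1}\le\rho E_t$. In a quiet round this holds because $8nHM=M/(2\theta)\le E_t/2$.

Let $c_t\le n-1$ be the number of rounds before round $t$ in which some block splits, and put

$$\lambda_t=(1-\xi)^t(1-1/B)^{c_t}.$$

For $t\le K$ we have $\lambda_t\ge1-K\xi-n/B\ge1-\epsilon\ge1/2$.

The function $h$ may violate the triangle inequality badly. What matters is that it dominates a multiple of an accurate pseudometric.

**Lemma 7.** *After $t\le K$ rounds, the following hold.*

*(i) There is a pseudometric $g_t$ with $d^*-E_t\le g_t\le d^*$ and $h\ge\lambda_tg_t$.*

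*(ii) Every separated pair satisfies $h\ge\lambda_td^*$ and $d^*>BE_t$.*

*(iii) If $t\ge1$, any two states in the same block satisfy $d^*\le3nBE_{t-1}$.*

*Proof:* For $t=0$, take $g_0=0$. Assume the statement for some $t<K$, and let $\Phi$ be the forest of round $t$. Put $\lambda=(1-\xi)\lambda_t$, so that $\lambda\ge\lambda_{t+1}\ge1/2$. Since $h$ never decreases, (i) and Lemma 1(a) show that an update of $e$ in this round has value

$$y(e)\ge\lambda F(g_t)(e),\qquad\text{where}\quad F(g_t)\ge d^*-\gamma E_t. \tag{3}$$

*Claim (iii).* By (3), each edge of the graph in step (b) has $d^*\le2BE_t+E_t\le3BE_t$. Two states in a new block are joined by fewer than $n$ such edges.

*Claim (ii).* For pairs that were already separated, the claim persists. A newly separated pair has its states in different trees, so it was updated, and its value exceeded $BE_t$. Hence $d^*>BE_t\ge BE_{t+1}$ at this pair. By (3), its value is at least $\lambda(1-1/B)d^*=\lambda_{t+1}d^*$.

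*Claim (i), when the round is not quiet.* By Lemma 1(b), $F(g_t)$ is a pseudometric. By (3), it is at most $2\theta E_t$ on every link. Put $g'=F(g_t)/\Phi$. Lemma 4 gives $g'\le F(g_t)\le d^*$ and

$$g'\ge d^*-\gamma E_t-2n\theta E_t=d^*-\Big(\gamma+\frac{1-\gamma}8\Big)E_t\ge d^*-\rho E_t. \tag{4}$$

Every pair is of at least one of three kinds: separated before the round, updated in the round, or contained in one tree. The inequality $h\ge\lambda_{t+1}g'$ holds for the first kind by (ii), for the second by (3), and for the third because $g'$ vanishes there. So we may take $g_{t+1}=g'$.

*Claim (i), when the round is quiet.* Now the trees are exactly the blocks. Let $D$ be the largest value of $d^*$ within a block. The derivation of (4) still applies, and $g'$ vanishes within blocks, so $D\le E_t$.

Put $\bar d=d^*/\Phi$. By Lemma 4, $\bar d$ vanishes within blocks and

$$d^*-(n-1)D\le\bar d\le d^*. \tag{5}$$

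Separated pairs have $d^*>BE_t\ge2nD$, so $\bar d\ge d^*/2$ on them. Consequently $\bar d\ge(d^*-D)/2$ everywhere, and Lemma 1(a) gives

$$F(\bar d)\ge(d^*-\gamma D)/2. \tag{6}$$

By (ii), we had $h\ge\lambda_t\bar d$ at the start of the round. Each link therefore has value at least $F(\bar d)/2$, so $F(\bar d)\le2M$ on links. Since $F(\bar d)$ is a pseudometric and each block is spanned by a star, $F(\bar d)\le4M$ within blocks.

Evaluating (6) at two states of one block that attain $D$ gives $(1-\gamma)D/2\le4M$, that is, $D\le8HM$. By (5),

$$\bar d\ge d^*-8(n-1)HM\ge d^*-E_{t+1}. \tag{7}$$

So we may take $g_{t+1}=\bar d$. ■

Call a pair *live* in round $t$ if it is not separated at the start of the round and has $d^*>\theta E_t$.

**Lemma 8.** *Let $t+T\le K$, and suppose that the algorithm completes $t+T$ rounds. Then every pair that was live in round $t$ is separated by that time.*

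*Proof:* Otherwise Lemma 7(iii) would give

$$\theta E_t<d^*\le3nBE_{t+T-1}\le3nB\rho^{T-1}E_t.$$

This is impossible, because $\rho^{T-1}\le\epsilon/(96n^3H)=\theta/(3nB)$. ■

We can now prove the main result.

**Theorem 2.** *On every MDP, the spanning forest update stops and returns $h$ with $(1-\epsilon)d^*\le h\le d^*$. It makes at most*

$$(3T+2)\binom n2=O\Big(n^2H\log\frac{nH}\epsilon\Big)$$

*updates. Choosing these updates takes a total number of operations of the same order.*

*Proof:* An update that does not produce a link has value greater than $\theta E_t$, so its pair is live. Thus every round that is not quiet has a live pair. If round $t$ is quiet and the algorithm continues, the link attaining $M$ satisfies $d^*\ge M=2\theta E_{t+1}>0$, so it is live in round $t+1$.

Suppose the algorithm has not stopped after $K$ rounds. Divide these rounds into $n$ windows of $T+1$ consecutive rounds. In each window, one of the first two rounds has a live pair, so by Lemma 8 some block splits during the window. This gives $n$ rounds with a split, although at most $n-1$ are possible.

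The algorithm therefore stops after some number $t\le K$ of rounds, with $E_t=0$. Lemma 7(i) then gives $g_t=d^*$ and $h\ge(1-\epsilon)d^*$.

Each round produces at most $n-1$ links, which accounts for at most $(n-1)K=2(T+1)\binom n2$ updates. All other updates are at live pairs. A pair is updated at most once per round, and by Lemma 8 it is live in at most $T$ rounds. This accounts for at most $T\binom n2$ further updates.

Finally, keep the unvisited states of each block in a linked list. A round then takes $O(n)$ operations, plus $O(1)$ per update, in addition to the updates themselves. ■

**Corollary 1.** *Suppose that each $P_{sa}$ has at most $b$ nonzero entries and a common denominator of at most $L$ bits, and that the rewards and $\gamma$ are $L$-bit rationals. Then a function satisfying (1) can be computed deterministically, in floating-point form, in time*

$$|A|\,n^2\,b^{2+o(1)}\,H\cdot\mathrm{poly}\big(L,\log(nH/\epsilon)\big).$$

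*Proof:* Take $\xi=\epsilon/(2K)$. Implement each update by Lemma 2 with accuracy $\xi/2$, and round the remaining arithmetic downwards using $O(\log(1/\xi))$-bit mantissas.

A positive result of an update is at least $2^{-O(L)}$ times the minimum of $1$ and the positive values already stored. The exponents therefore have length logarithmic in $L$, $H$ and the number of updates.

The level $E$ can be rounded down to $O(\log(nH))$ significant bits. The slack in (4) and (7) absorbs this, and the other uses of $E_{t+1}$ need only an upper bound on it. ■

If a true pseudometric is wanted, take the shortest-path closure of $h$, at a cost of $O(n^3)$ further arithmetic operations. The closure still satisfies (1), because $(1-\epsilon)d^*$ is a pseudometric below $h$. Its kernel is exactly bisimilarity.

## VII. Lower bounds

An unrestricted heuristic could simply supply $d^*$. For lower bounds we therefore consider *plain* runs, in which $h_k=F(h_{k-1})$ on $\alpha_k$ and nothing else changes. By induction, plain runs satisfy $h_k\le F(h_k)$ and are nondecreasing.

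For additive error there is little to gain from scheduling. Take $n$ absorbing states, $\lfloor n/2\rfloor$ with reward $0$ and the rest with reward $1$. Each of $\lfloor n^2/4\rfloor$ pairs has error exactly $H\gamma^N$ after $N$ updates. This matches the worst-case guarantee of the all-pairs schedule within a factor of two.

For relative error we use a chain $C_n$ with one action and states $0,\dots,n-1$. State $0$ is absorbing and has reward $1$. A state $i\ge1$ has reward $0$, stays in place with probability $\gamma$, and otherwise moves to $i-1$. Put $q=\gamma^2$.

**Lemma 9.** *In $C_n$, all distances between distinct states are positive. For any cost function $h$, the ratios $x=h/d^*$ satisfy*

$$\frac{F(h)(i,j)}{d^*(i,j)}\le q\,x(i,j)+(1-q)\,x(i-1,j-1)\qquad(1\le i<j). \tag{8}$$

*Proof:* The value of state $i$ is $V_i=Hc^i$, where $c=\gamma/(1+\gamma)$. Let $d(i,j)=|V_i-V_j|$. Under this cost, every coupling costs at least the difference between the expected next values. The coupling that uses the same coin at both states attains this bound, because it preserves their order. Hence $F(d)=d$, and so $d^*=d$.

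For a general $h$, the same coupling gives

$$F(h)(i,j)\le\gamma^2h(i,j)+\gamma(1-\gamma)h(i-1,j-1).$$

Divide by $d^*(i,j)=c\,d^*(i-1,j-1)$. ■

**Theorem 3.** *Let $n\ge4$ and $\gamma\ge1/2$.*

*(a) Every plain run on $C_n$ that achieves (1) makes at least $\frac H4\binom{n-1}2\ln\frac{n-1}{4\epsilon}$ updates.*

*(b) For every oblivious schedule, possibly randomized, with at most $\lfloor n/4\rfloor\,n^2H/256$ updates, there is a relabelling of $C_n$ on which the plain run achieves (1) with probability at most $1/2$.*

*(c) Suppose that each update on $C_n$ returns exactly $(1-\xi)F(h)$ and nothing else changes. Then no schedule achieves (1) unless $\xi\le4\epsilon/((n-2)H)$.*

*Proof:* We use the bounds $1-q\le2/H$ and $\ln(1/q)\le4/H$.

(a) Let $N_{ij}$ be the number of updates of $(i,j)$. The run is nondecreasing, so (8) shows that the final ratios satisfy

$$x(i,j)\le(1-q^{N_{ij}})\,x(i-1,j-1).$$

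Fix the difference $j-i$ and multiply these inequalities over $i\ge1$. Since all final ratios lie in $[1-\epsilon,1]$, we get $\prod(1-q^{N_{ij}})\ge1-\epsilon$. Hence $\sum q^{N_{ij}}\le-\ln(1-\epsilon)\le2\epsilon$.

There are $n-2$ differences and $\binom{n-1}2$ pairs with $1\le i<j$. The mean of $q^{N_{ij}}$ over these pairs is therefore at most $4\epsilon/(n-1)$. By convexity, the mean of $N_{ij}$ is at least $\ln\frac{n-1}{4\epsilon}\big/\ln\frac1q$.

(b) Let $\ell=\lfloor n/4\rfloor$ and $e_i=(i,\,i+\lfloor n/2\rfloor)$ for $0\le i\le\ell$. These pairs are disjoint. Fix a schedule and a labelling, and mark each update independently with probability $1-q$.

Let $p_k(i)$ be the probability that marked updates of $e_1,\dots,e_i$ occur at strictly increasing steps up to step $k$, with $p_k(0)=1$. For $i\ge1$, if $e_i\in\alpha_k$ then

$$p_k(i)=q\,p_{k-1}(i)+(1-q)\,p_{k-1}(i-1),$$

and otherwise $p_k(i)=p_{k-1}(i)$. By (8) and induction, $x(e_i)\le p_k(i)$ after step $k$.

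Now choose the labelling uniformly at random. List all updates in order, breaking ties within a step without reference to the labelling. Scan the list in stages, where stage $i$ ends at the next marked update of $e_i$. Given the earlier stages, the labels of $e_i$ form a uniformly random pair among at least $n/2+2$ labels, so there are at least $n^2/8$ possibilities.

Put $w=n^2H/128$, and call a stage *short* if it ends within $w$ updates. A given stage is short with probability at most $8w(1-q)/n^2\le1/8$.

The list has at most $\ell w/2$ entries, so completing all $\ell$ stages requires at least $\ell/2$ short ones. By Markov's inequality, this has probability at most $1/4$. The expected final value of $x(e_\ell)$ is therefore at most $1/4$.

The same bound holds after averaging over a random schedule, so it holds for some fixed labelling. For that labelling, $x(e_\ell)\ge1/2$ has probability at most $1/2$.

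(c) By induction, such a run satisfies $h\le(1-\xi)F(h)$ at all times. Together with (8), this gives

$$x(i-1,j-1)\ge\Big(1+\frac{\xi}{(1-\xi)(1-q)}\Big)x(i,j)\ge\Big(1+\frac{\xi H}2\Big)x(i,j).$$

If $x(n-2,n-1)\ge1-\epsilon$, then $1+(n-2)\xi H/2\le1/(1-\epsilon)\le1+2\epsilon$. ■

Parts (a) and (b) show that the number of sweeps in Theorem 1 is optimal up to a constant factor. Part (a) allows the schedule to depend on $d^*$, and it matches Theorem 2 whenever $H\le(n/\epsilon)^{O(1)}$. Part (c) shows that the accuracy we require of individual updates is necessary up to a logarithmic factor.

## VIII. Conclusion and Future Work

We strengthened the convergence theorem of [4] to a tight rate in relative error, and showed that choosing updates on the fly saves a factor of nearly $n$ over every oblivious schedule.

Theorems 1 and 2 use only the bound $d^*\le H$ and Lemma 1 for functions below $d^*$. Both parts of that lemma remain true when actions are matched by a Hausdorff distance. The theorems therefore also cover lax bisimulation metrics [22] and the discounted bisimilarity distances of labelled Markov chains and probabilistic automata.

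Two questions remain. When $H$ is superpolynomial in $n/\epsilon$, we do not know whether adaptive schedules need the $\log H$ term. Also, our bounds are linear in $H$. This is unavoidable for plain runs, whereas the exact algorithm of [9] is polynomial in $\log H$. It would be interesting to combine that dependence on the horizon with a number of transportation problems nearly linear in the number of pairs.
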